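# A Short Proof of the Saul–Singh Learning Curve Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that ranks policies by simulation must decide from imperfect statistics. Saul and Singh bounded the resulting loss for an explore/mine Markov decision process with $N$ states, i.i.d. rewards in $[0,1]$, and $T$ steps per policy evaluation, in the limit $N\to\infty$, $T/N\to\alpha$. We give a short, elementary proof of their main inequality, with the same entropy and decay rate. One induction on $T$ replaces the transfer matrices and the large deviation theory of Markov chains. The learning curve bound follows when its critical value is maximized over all returns up to the target, a qualification that we show is necessary in general. For rewards with bounded density we prove that the loss is $O(\alpha^{-2/3})$. For uniform rewards we prove that this is the exact order of the bound.

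## 1 Introduction

When a Markov decision process (MDP) is too large to solve exactly, one can estimate the return of a policy by following it for $T$ steps. A poor policy is unlikely to outscore the best one, but there are exponentially many poor policies. A learning curve records how this competition is resolved as $T$ grows.

Haussler, Kearns, Seung and Tishby [3] analyzed such competitions in supervised learning by weighing entropy against error probability in a union bound. Saul and Singh [1] carried the method over to an MDP with undiscounted rewards. They assign two coordinates $(\mu,\omega)$ to each policy. Their main result, eq. (42) of [1], is

$$\lim \frac1N\ln\Pr[\text{the selected policy lies at }(\mu,\omega)]\le s(\mu,\omega)-\alpha\,\varepsilon(\mu,\omega),$$

where $s$ is an entropy, $\varepsilon$ is a decay rate, and the rewards lie in $[0,1]$. From it they obtain a learning curve bound, and for uniform rewards they report that this bound decays as $\alpha^{-2/3}$.

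Their derivation finds $s$ by a saddle-point calculation modeled on [2]. It finds $\varepsilon$ through the large deviation theorem for a product of Markov chains, the Perron–Frobenius theorem, an explicit eigenvector, and a comparison of roots. The large deviation theorem is stated for fixed $N$ and then used with $N$ growing. The exponent $2/3$ is read from a plot, with an analytic check mentioned but not given. We know of no later proof.

Our proof uses none of these tools. The agent's walk is a sequence of independent visits to states. Conditioning on the first visit bounds its exponential moments for all $N$ and $T$ at once, and Markov's inequality counts the policies. The only limit theorem needed is the law of large numbers.

The ingredients have well-known precedents. The union bound over policies is that of [1, 3], and replacing rewards by their extreme values is the convexity step of [1] and of Hoeffding [8]. Describing growth rates by a single regeneration cycle goes back at least to Ney and Nummelin [4]; see also [5, 6]. The closest statement to our Lemma 2 is a bound of Zamparo [7] for paths with a renewal at the final time, and our induction follows the classical proof of Lundberg's inequality. The covering argument in Section 5 is standard [9]. Our contribution is to show that these elementary steps give the bound of [1] with no loss in the exponent, and to prove the power law.

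Section 2 describes the MDP. Section 3 counts policies, and Section 4 bounds the probability of selecting any one of them. Section 5 states and proves the theorem, and Section 6 concludes. The appendix justifies one correction to the way [1] computes its critical value. A reader interested only in the main inequality may skip Lemmas 1 and 4.

## 2 Markov Decision Processes

### 2.1 Background

There are $N$ states and two actions. A policy $\pi=(a_1,\dots,a_N)\in\{0,1\}^N$ prescribes an action in each state. Its value $v^\pi$ is its long-run expected reward per step.

### 2.2 Gibbs learning

The Gibbs algorithm runs an independent walk of $T$ steps for each policy, starting from a uniformly random state, and records the total reward $S_T^\pi$. It outputs a policy $\pi^{\rm gibbs}$ with the largest total, breaking ties by any rule. We write $v^{\rm gibbs}$ for the value of the output.

### 2.3 Example

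Fix $0\le\Delta<1$ and put $L=1/(1-\Delta)$. The rewards $r_1,r_2,\dots$ are drawn independently from a distribution $\rho$ on $[0,1]$ and then held fixed. "Almost surely" refers to this draw, and probabilities for the algorithm are conditional on it.

In state $i$ the agent earns $a_ir_i$. It then stays with probability $\Delta a_i$. Otherwise it jumps to a uniformly random state, possibly $i$ itself. Action 1 is called MINE and action 0 is called EXPLORE.

**Value functions.** The jumps cut the walk into i.i.d. *visits*. A visit has an action $a\in\{0,1\}$, a reward per step $R\in[0,a]$, and a length $\tau$ with

$$\Pr[\tau=n\mid a,R]=(\Delta a)^{n-1}(1-\Delta a),\qquad m:=E[\tau\mid a,R]=\frac1{1-\Delta a}\le L. \tag{1}$$

Any law of $(a,R)$ defines a visit through (1). Its *coordinates* $z=(\mu,\omega)=(Ea,ER)$ lie in the triangle $K=\{0\le\omega\le\mu\le1\}$, and its *value* is

$$v(z)=\frac{E[\tau R]}{E\tau}=\frac{\omega}{1-\Delta+\Delta\mu}\in[0,1].$$

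Under policy $\pi$ we have $(a,R)=(a_i,a_ir_i)$ with $i$ uniform, so

$$z^\pi=(\mu^\pi,\omega^\pi)=\Big(\frac1N\sum_i a_i,\ \frac1N\sum_i a_ir_i\Big).$$

The law of large numbers for visits gives $v^\pi=v(z^\pi)$.

**Optimal policy.** Let $v^*\in[0,1]$ solve $(1-\Delta)v=\int(r-\Delta v)_+\,d\rho$. The solution exists by continuity and is unique by monotonicity. Put $c=\Delta v^*$. Then, for every $z\in K$,

$$(1-\Delta+\Delta\mu)\,(v^*-v(z))=\int(r-c)_+\,d\rho-(\omega-c\mu). \tag{2}$$

The policy $\pi^*$ that mines exactly where $r_i>c$ maximizes $\omega^\pi-c\mu^\pi$, and the maximum tends almost surely to $\int(r-c)_+d\rho$. Hence both $v^{\pi^*}$ and $\max_\pi v^\pi$ tend to $v^*$.

The *optimal visit* is defined by $r\sim\rho$, $a=\mathbf 1\{r>c\}$ and $R=ar$. We denote its coordinates by $(\mu^*,\omega^*)$. By (2), its value is $v^*$.

## 3 Policy space

**Entropy.** The entropy in eq. (26) of [1] is

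$$s(z)=\inf_{x,y\in\mathbb R}\{f(x,y)-x\mu-y\omega\},\qquad f(x,y)=\int\ln(1+e^{x+yr})\,d\rho .$$

It may equal $-\infty$. We need to count policies only in half-planes. For fixed $x,y,h$, Markov's inequality and the law of large numbers give, almost surely,

$$\#\{\pi:x\mu^\pi+y\omega^\pi\ge h\}\le e^{-Nh}\prod_{i=1}^N(1+e^{x+yr_i})=e^{N(f(x,y)-h)+o(N)}. \tag{3}$$

For the power law we also need the size of $s$ near the optimum.

**Lemma 1.** *(i) If $\rho$ has density at most $B$ and $\delta=v^*-v(z)>0$, then $s(z)\le\sqrt{8B\delta}$.*

*(ii) If $\rho$ is uniform, then for every sufficiently small $\delta>0$ some $z\in K$ has $v(z)=v^*-\delta$, $\omega\ge\omega^*/2$ and $s(z)\ge\sqrt{\delta/L}$.*

*Proof.* (i) Take $(x,y)=(-\beta c,\beta)$ with $\beta>0$. The identity $\ln(1+e^t)=t_++\ln(1+e^{-|t|})$ and (2) give

$$s(z)\le\beta\delta+\int e^{-\beta|r-c|}\,d\rho\le\beta\delta+2B/\beta .$$

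Now minimize over $\beta$.

(ii) For $0<w<1-c$, let $p(r)$ equal $0$, $\frac12$ and $1$ on $[0,c]$, $(c,c+w]$ and $(c+w,1]$, respectively. Put $z=(\int p\,dr,\int rp\,dr)$, so that $\omega\ge\omega^*/2$. Integrating

$$\ln(1+e^t)\ge pt+\mathbf 1\{p=\tfrac12\}\ln2$$

with $t=x+yr$ gives $s(z)\ge w\ln 2\ge w/2$. The right side of (2) is $w^2/4$, so $0<\delta\le Lw^2/4$. By continuity in $w$, every small $\delta$ occurs. ∎

## 4 Estimation errors

### 4.1 Exponential moments

For a visit and real $\psi,\theta$, define

$$G(\psi,\theta)=E\,e^{\tau(\psi R-\theta)}\in(0,\infty].$$

We write $G_\pi$ for the visit of policy $\pi$ and $G_*$ for the optimal visit. This quantity controls the whole walk.

**Lemma 2.** *If $G_\pi(\psi,\theta)\le1$, then $E\,e^{\psi S_T^\pi}\le Le^{\theta T}$ for all $T\ge1$.*

*Proof.* Put $M_T=E\,e^{\psi S_T^\pi-\theta T}$ and $w_n=E[e^{n(\psi R-\theta)};\tau=n]$, so that $\sum_n w_n\le1$. If the first visit has length $n<T$, a fresh walk of length $T-n$ follows it. Otherwise $S_T^\pi=TR$. By (1), $\Pr[\tau\ge T\mid a,R]=m\Pr[\tau=T\mid a,R]$. Therefore

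$$M_T\le\sum_{n<T}w_nM_{T-n}+Lw_T,$$

and $M_T\le L$ follows by induction. ∎

### 4.2 Decay rates

For $z\in K$, let $G_z$ belong to the visit in which $(a,R)$ equals $(0,0)$, $(1,0)$ or $(1,1)$ with probabilities $1-\mu$, $\mu-\omega$ and $\omega$. This visit has coordinates $z$. Averaging the convexity inequality $e^{\tau\psi R}\le1-R+Re^{\tau\psi}$ against $e^{-\tau\theta}$ gives

$$G_\pi\le G_{z^\pi}. \tag{4}$$

Call a triple $(\psi,\theta,\theta')$ *admissible at $z$* if

$$\psi\ge0,\qquad e^\theta>\Delta e^\psi,\qquad G_z(\psi,\theta)<1,\qquad G_*(-\psi,\theta')<1,$$

and define

$$\varepsilon(z)=\sup\{-\theta-\theta':(\psi,\theta,\theta')\text{ is admissible at }z\}\in[0,\infty].$$

This is the rate $\varepsilon_l$ of [1]. To see this, put $\lambda=e^\theta$ and $\lambda'=e^{\theta'}$ and sum the geometric series. To the right of the poles,

$$G_z(\psi,\theta)=\frac{1-\mu}{\lambda}+\frac{(1-\Delta)(\mu-\omega)}{\lambda-\Delta}+\frac{(1-\Delta)\,\omega}{\lambda e^{-\psi}-\Delta}, \tag{5}$$

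$$G_*(-\psi,\theta')=\frac{1-\mu^*}{\lambda'}+\int_{r>c}\frac{1-\Delta}{\lambda' e^{\psi r}-\Delta}\,d\rho .$$

Both expressions are strictly decreasing. Setting them equal to 1 and rearranging gives eqs. (37) and (35) of [1], whose largest solutions we write as $\Lambda(\psi)$ and $\lambda^*(-\psi)$. Admissibility thus means $\lambda>\Lambda(\psi)$ and $\lambda'>\lambda^*(-\psi)$. Hence

$$\varepsilon(z)=\sup_{\psi\ge0}\{-\ln[\Lambda(\psi)\lambda^*(-\psi)]\},$$

which is eq. (38) of [1].

If no solution lies to the right of the poles, the rightmost pole takes its place. For $\Lambda$ this convention, with pole $\Delta e^\psi$, matters only when $\omega=0$. Policies there earn nothing, so the next bound also holds for them with the literal root $e^\theta=1$.

**Lemma 3.** *Fix a triple $(\psi,\theta,\theta')$. Almost surely, for all large $N$ and every $\pi$ such that the triple is admissible at $z^\pi$,*

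$$\Pr[\pi^{\rm gibbs}=\pi]\le L^2e^{T(\theta+\theta')}.$$

*Proof.* By (4), $G_\pi(\psi,\theta)<1$. By the law of large numbers, $G_{\pi^*}(-\psi,\theta')\to G_*(-\psi,\theta')<1$. By Lemma 2, it therefore suffices to show that

$$\Pr[\pi^{\rm gibbs}=\pi]\le E\,e^{\psi S_T^\pi}\;E\,e^{-\psi S_T^{\pi^*}}.$$

For $\pi\ne\pi^*$, selection requires $S_T^\pi\ge S_T^{\pi^*}$, so this follows from Markov's inequality and independence. For $\pi=\pi^*$, the right side is at least 1 by Cauchy–Schwarz. ∎

The remaining lemma shows that the rate is quadratic in the loss.

**Lemma 4.** *Let $\delta=v^*-v(z)>0$. Then $\varepsilon(z)\ge\delta^2/(64L)$. If $\kappa=\omega(1-v^*)^2/L$ is positive, then also $\varepsilon(z)\le\delta^2/(2\kappa)$.*

*Proof.* Consider any visit of value $v$, and let $0<|\psi|<1/(8L)$. Put $u=\psi(v-R)+8L\psi^2$. Then $|u|<2|\psi|$ and $|mu|<1/4$, so

$$E[e^{-u\tau}\mid a,R]=\frac1{1+m(e^u-1)}\le\frac1{1+mu}\le1-mu+2m^2u^2<1-m\psi(v-R).$$

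The last expression has mean 1, so $G(\psi,\psi v+8L\psi^2)<1$.

Apply this to $G_z$ at $\psi=\delta/(32L)$ and to $G_*$ at $-\psi$. The resulting triple is admissible, since $e^{\theta-\psi}\ge1-\psi>\Delta$. It has $-\theta-\theta'=\psi\delta-16L\psi^2=\delta^2/(64L)$.

For the upper bound, take any admissible triple. Applying $e^X\ge1+X+X_+^2/2$ inside $G_*$ and $G_z$, and using $\tau\ge1$ and $E\tau\le L$, gives

$$\theta'\ge-\psi v^*,\qquad \theta\ge\psi v(z)+\frac{\omega}{2L}(\psi-\theta)_+^2 .$$

If $-\theta-\theta'>0$, then $\theta<\psi v^*$, so $\psi-\theta\ge\psi(1-v^*)$. Hence $-\theta-\theta'\le\psi\delta-\kappa\psi^2/2\le\delta^2/(2\kappa)$. ∎

## 5 Performance Bounds

For $0\le v<v^*$, the critical value that rules out all returns up to $v$ is

$$\alpha_c(v)=\sup\{\,s(z)_+/\varepsilon(z):z\in K,\ v(z)\le v\,\}. \tag{6}$$

**Theorem.** *Let $0\le\Delta<1$, let $\rho$ be any distribution on $[0,1]$, and let $N\to\infty$ with $T/N\to\alpha\in(0,\infty)$.*

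*(a) For every closed set $F\subseteq K$, almost surely,*

$$\limsup\frac1N\ln\Pr\big[z^{\pi^{\rm gibbs}}\in F\big]\le\sup_{z\in F}\{s(z)-\alpha\,\varepsilon(z)\}.$$

*(b) If $0\le v<v^*$ and $\alpha>\alpha_c(v)$, then almost surely $\Pr[v^{\rm gibbs}\le v]$ tends to zero exponentially in $N$.*

*(c) If $\rho$ has density at most $B$, then $\alpha_c(v^*-\delta)\le L\sqrt B\,(32/\delta)^{3/2}$ for $0<\delta\le v^*$. If $\rho$ is uniform, then $\alpha_c(v^*-\delta)=\Theta(\delta^{-3/2})$ as $\delta\to0$.*

*Proof.* (a) Fix a real number $b$ above the supremum, and let $z\in F$. By the definitions of $s$ and $\varepsilon$, there are $x,y$ and a triple admissible at $z$ such that

$$x\mu+y\omega>h:=f(x,y)+\alpha(\theta+\theta')-b .$$

This inequality persists on a neighborhood $U$ of $z$ in $K$. So does admissibility, because (5) is affine in $z$. By (3) and Lemma 3, almost surely,

$$\Pr\big[z^{\pi^{\rm gibbs}}\in U\big]\le e^{N(b-\alpha(\theta+\theta'))+o(N)}\cdot L^2e^{T(\theta+\theta')}=e^{Nb+o(N)}.$$

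Finitely many such neighborhoods cover $F$. Now let $b$ decrease to the supremum along a sequence.

(b) Apply (a) to $F=\{z:v(z)\le v\}$. On this set, (6) and Lemma 4 give

$$s-\alpha\varepsilon\le-(\alpha-\alpha_c(v))\,\frac{(v^*-v)^2}{64L}<0 .$$

(c) At a point with $v^*-v(z)=d\ge\delta$, Lemmas 1(i) and 4 give

$$\frac{s_+}{\varepsilon}\le\frac{64L\sqrt{8Bd}}{d^2}\le L\sqrt B\,(32/\delta)^{3/2}.$$

For uniform $\rho$ we have $\omega^*>0$, and $v^*<1$ because $R<1$ with probability one in the optimal visit. At the point supplied by Lemma 1(ii), Lemma 4 gives $s/\varepsilon\ge\omega^*(1-v^*)^2(L\delta)^{-3/2}$. ∎

Part (a), with $F$ a single point, is eq. (42) of [1]. Part (b) is the learning curve bound, and part (c) contains the power law in eq. (44) of [1]. In particular, for a density at most $B$, the loss $v^*-v^{\rm gibbs}$ lies below any fixed

$$\delta>32\,B^{1/3}\,[(1-\Delta)\alpha]^{-2/3}$$

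with probability tending to one.

The uniform start is only a convenience. Any initial distribution is at most $N$ times the uniform one. This costs a factor $N^2$ in Lemma 3 and leaves the theorem unchanged.

Saul and Singh introduce $\alpha_c(v)$ for the same purpose as (6), but compute it on the line $v(z)=v$ alone. Definition (6) is the running maximum of theirs, so the two agree whenever theirs is nondecreasing in $v$. We do not prove that monotonicity for their plotted example, though the proof of (c) applies to both definitions. For general $\rho$ and $\Delta$, part (b) is false with the line alone, as the appendix shows.

## 6 Conclusions

The main inequality of Saul and Singh follows from a product formula that counts policies and a first-visit induction that bounds their scores. The exponent $2/3$ also has a simple explanation. For uniform rewards, the largest entropy at loss $\delta$ has order $\delta^{1/2}$, while the decay rate there has order $\delta^2$. The two balance when $\alpha\delta^2\asymp\delta^{1/2}$.

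The same argument bears on their question of how the rate depends on $\rho$. If the density is at most $B|r-c|^k$ with $k\ge0$, the integral in the proof of Lemma 1(i) is $O(\beta^{-k-1})$. Then $s_+=O(\delta^{(k+1)/(k+2)})$, and the loss bound improves to $O(\alpha^{-(k+2)/(k+3)})$. This is a margin condition of the kind used in classification [10] and in policy learning [11].

## A Critical values

We show that a single line cannot replace the region in (6). Take a small $\eta>0$ and set $\Delta=1-\eta$ and $\alpha=1/(2\eta)$. Let $\rho$ be the mixture of the uniform laws on $[0,\eta]$ and $[0,1]$, with weights $1-\eta$ and $\eta$. Its mean $\bar r$ is at most $\eta$. The equation for $v^*$ gives $v^*\ge(1-v^*)^2/2$, so $v^*>1/4$.

On the line $v(z)=1/8$, Lemma 4 gives $\varepsilon\ge\eta/4096$. On the same line, the choice $(x,y)=(-\beta\Delta,8\beta)$ gives

$$s\le\int\ln\big(1+e^{\beta(8r-\Delta)}\big)\,d\rho\ \longrightarrow\ \ln(1+e^{-\beta})\qquad(\eta\to0).$$

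Since $\beta>0$ is arbitrary, the supremum of $s_+/\varepsilon$ on the line is $o(1/\eta)$. Also $2\Delta^\alpha\to2e^{-1/2}>1$. Fix $\eta<1/8$ so small that $\alpha$ exceeds this supremum and $2\Delta^\alpha>1$.

Now consider the $2^{N-1}$ policies that mine the state of highest reward. Each attains the largest possible score if its walk spends all $T$ steps there, and no other policy can attain it. These events are independent and have a common probability of at least $\Delta^T/N$. Since $2^{N-1}\Delta^T/N\to\infty$, one of them occurs with probability tending to one.

With uniform tie-breaking, the output is then uniform among these policies. Its coordinates therefore converge in probability to $(1/2,\bar r/2)$, and its value to $\bar r/(2-\Delta)\le\eta<1/8$. This happens although $\alpha$ exceeds the critical value computed on the line $v(z)=1/8$.
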